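# Minimax Regret for Infinite-Horizon Average-Reward POMDPs: Sharp Dependence on States, Actions and Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study regret minimization in average-reward POMDPs with $S$ states, $A$ actions and $O$ observations, when both the transition and the observation model are unknown. For a weakly revealing observation model and positive, invertible transition matrices, Russo, Metelli and Restelli obtained regret of order $\sqrt T$, with a coefficient that is never smaller than $S^7A^{3/2}\sqrt O$. We determine the optimal coefficient. Under the same assumptions, our algorithm has regret
$$\widetilde{\mathcal O}\Big(\sqrt{(S^2A+SO)\,T}\Big)$$
plus a polynomial term independent of $T$. The notation hides logarithms and fixed powers of three conditioning constants, but no power of $S$, $A$ or $O$. We prove a lower bound that matches in $S$, $A$, $O$ and $T$ simultaneously, up to logarithms. The main tool is an estimator that reduces the problem to $S$ linear regressions and removes the one remaining product term by sample splitting.

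## 1 Introduction

In a Partially Observable Markov Decision Process (POMDP), an agent controls a hidden state of which it sees only noisy observations. In the average-reward formulation, it must learn along a single trajectory while competing with the best history-dependent policy.

Spectral methods first gave $\sqrt T$ regret against memoryless policies [3], and then $T^{2/3}$ regret against the optimal policy [4]. Russo, Metelli and Restelli [1] reached $\sqrt T$ against the optimal policy. Their bound is a high-degree polynomial in the model size and contains a spectral quantity that depends on the policies played. The model, however, has only about
$$d:=S^2A+SO$$
parameters. This raises a question: *Is $\sqrt{dT}$ the minimax regret when nothing about the model is known beyond its conditioning?*

There are two obstacles. First, the usual analysis of a confidence set for the whole model pays for the dimension twice, in the radius of the set and in the number of directions to explore. Second, good policies are not guaranteed to identify the observation model. One can afford about $\sqrt T$ steps of forced exploration, which leaves errors of order $T^{-1/4}$. Products of two such errors have the same order as the accuracy needed, so their dependence on the dimension must also be controlled sharply.

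**Contributions.** We answer the question affirmatively.

- We give an estimation procedure that attains accuracy $\widetilde{\mathcal O}(\sqrt{d/n})$ under all candidate policies at once (Section 5).
- We derive an algorithm with regret $\widetilde{\mathcal O}(\sqrt{dT})$ under the assumptions of [1, Theorem 6.2] (Section 6).
- We prove a lower bound of order $\sqrt{dT}/\log S$ on instances whose conditioning constants are absolute (Section 7).

The results are statistical. The algorithm optimizes over sets of models and policies and is not computationally efficient.

## 2 Preliminaries

Distributions are row vectors. The all-ones and standard basis columns are $\mathbf 1$ and $e_s$. We write $\sigma_S$ for the $S$-th singular value, $\dagger$ for the pseudo-inverse, and $\lesssim$ for inequality up to an absolute constant.

**Partially Observable MDP.** Let $S,A\ge2$ and $O\ge S$. A model $\theta$ consists of row-stochastic matrices $W\in\mathbb R^{S\times O}$ and $\mathbb T_a\in\mathbb R^{S\times S}$. Here $W$ is the transpose of the observation matrix of [1]. At time $t$, the state $s_t$ emits $o_t\sim W(s_t,\cdot)$. The agent receives a known reward $r(o_t)\in[0,1]$ and selects $a_t$, and then $s_{t+1}\sim\mathbb T_{a_t}(s_t,\cdot)$. Put
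$$E_o=\operatorname{diag}(W(\cdot,o)),\qquad M_{o,a}=E_o\mathbb T_a .$$

**Policies and Beliefs.** A history is $h_t=(o_0,a_0,\dots,o_{t-1},a_{t-1})$, and a policy selects $a_t=\pi(h_t,o_t)$. The belief is the law of $s_t$ given $h_t$. It is updated by
$$\mathsf F_\theta(z,o,a)=zM_{o,a}/(zM_{o,a}\mathbf 1).$$
Fix an action $a^\circ$ and let $\nu_\theta$ be the stationary law of $\mathbb T_{a^\circ}$. Starting from $\nu_\theta$, let $z_\theta(h)$ be the belief, $p_\theta(\cdot|h)=z_\theta(h)W$ the prediction, and $\mathbb P_\theta^\pi$ the law of the process. Define
$$\Delta_t(\theta,\theta')=\|p_\theta(\cdot|h_t)-p_{\theta'}(\cdot|h_t)\|_1 .$$

**Average Reward.** If all transition probabilities are at least $\epsilon$, updated beliefs lie in $\mathcal Z=\{z:z\mathbf 1=1,\ \min_sz(s)\ge\epsilon\}$. By Lemma E.2, the Bellman equation
$$\rho_\theta+V_\theta(z)=\sum_o(zW)(o)\Big[r(o)+\max_aV_\theta(\mathsf F_\theta(z,o,a))\Big]\tag{1}$$
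has a bounded solution on $\mathcal Z$. Hence $\rho_\theta$ is the optimal average reward. The policy $\pi_{\theta,z}$ runs the filter of $\theta$ from $z\in\mathcal Z$ and takes a maximizing action in (1), with fixed tie-breaking.

## 3 Related Works

**Average-Reward POMDPs.** The closest result is [1, Theorem 6.2], shown in Table 1. Its span bound satisfies $D_0\ge\epsilon^{-3}\ge S^3$. Its spectral factor satisfies $\widetilde\zeta\le S^{-5/2}$, because both a smallest state probability and the $S$-th singular value of a joint probability matrix are at most $1/S$. This gives the coefficient quoted in the abstract.

The case of a known observation model is treated in [2]. Recent work gives parameter recovery from likelihood gaps under exploratory policies [9], and a $T^{3/4}$ statistical term for a discounted particle-filter algorithm [10].

**Weakly Revealing POMDPs.** The revealing condition originates in the episodic setting [5]. Ignoring powers of the horizon and of the revealing constant, optimistic maximum likelihood has regret $\widetilde{\mathcal O}(S^2AO\sqrt{dT})$ there [6]. Chen et al. [7] give $\widetilde{\mathcal O}(SO\sqrt{AT})$ for $O\gtrsim SA$, and a lower bound of order $(SA\sqrt O\,T)^{1/2}$. These works do not assume positive or invertible transitions. A sample complexity lower bound proportional to $SO$ is known under hindsight observability [8].

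*Table 1: Regret against the optimal policy, up to logarithms and for large $T$.*

| Result | Regret |
|---|---|
| SEEU [4] | $T^{2/3}$, with model-dependent constants |
| Mixed Spectral UCRL [1] | $D_0(SA)^{3/2}\sqrt{OT}/(\alpha\widetilde\zeta)$ |
| Theorem 6.1 | $\alpha^{-4}\sigma^{-3}\gamma^{-6}\sqrt{(S^2A+SO)T}$ |
| Theorem 7.1 (lower bound) | $\sqrt{(S^2A+SO)T}$ |

**Borrowed Techniques.** The upper bound uses observable operators [11], optimal design with phased elimination [12, 13], a schedule of the type in [14], medians of means [19], and entropy contraction of filters [16]. Estimating the factors of a product on separate samples is an idea from semiparametric statistics [15]. The lower bound uses Assouad's method and moment matching [17, 18].

## 4 Problem Formulation

The true model $\theta^*$ satisfies the three conditions of [1, Theorem 6.2].

**Assumption 4.1 (Weakly Revealing).** $\sigma_S(W)\ge\alpha>0$.

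**Assumption 4.2 (Invertibility).** $\sigma_S(\mathbb T_a)\ge\sigma>0$ for every $a$.

**Assumption 4.3 (Positive Transitions).** All transition probabilities are at least $\epsilon=\gamma/S>0$.

The constants $\alpha,\sigma,\gamma$ lie in $(0,1]$ and can stay bounded away from zero as the model grows. In [1], the conditioning of the transitions enters through $\widetilde\zeta$.

The learner knows $S,\alpha,\sigma,\gamma$ and $T$. Let $\Theta$ be the class of models satisfying the assumptions. As in [1], every observation is possible, so $q:=\min_o\max_sW^*(s,o)>0$. The learner need not know $q$.

**Learning Objective.** From an arbitrary initial state, the regret is
$$\mathcal R_T=T\rho_{\theta^*}-\sum_{t<T}r(o_t).$$

## 5 The POMDP Estimation Procedure

Fix $\delta\in(0,1/2)$ and set
$$N=\lceil T^{1/24}\rceil,\quad \omega=N^{-6},\quad m=\lceil\sqrt{dT}\rceil,\quad H=\lceil\gamma^{-1}\log(8T^4/\delta)\rceil,\quad \kappa=\frac{13}{\alpha^2\sigma},\quad\kappa'=\frac{\kappa}{\sigma\gamma}.$$
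Let $\mathcal X$ be the set of histories of length at most $H$. The *window* $x_t\in\mathcal X$ consists of the last $\min(t,H)$ pairs of $h_t$. Put
$$\ell=\lceil8\log(100\,TSAO|\mathcal X|/\delta)\rceil,\qquad \Xi=\frac{SAO\log(T/\delta)}{\alpha\sigma\epsilon q}.$$

We write $\mathcal O_\Xi(b)$ for a quantity whose entries are at most $\Xi^cb$ in absolute value, with $c$ absolute. In the analysis of the algorithm, $T$ is *large*: $N\ge\Xi^{c_0}$ for a sufficiently large absolute $c_0$. Each fixed positive power of $N$ below therefore absorbs these factors. Also, $\ell\lesssim\gamma^{-1}\log^2(T/\delta)$.

**Trials.** Data are collected in trials. Each trial is preceded by $H$ plays of $a^\circ$, whose observations are discarded. The state law is then within $(1-\gamma)^H$ of $\nu_{\theta^*}$ in total variation, whatever happened earlier. There are at most $T$ trials. At a cost of $\delta/8$ in probability, we may therefore assume that every trial starts with an independent draw from $\nu_{\theta^*}$.

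**Localization.** For each $a$, run $m_0=\lfloor N^{12}/(A(H+3))\rfloor$ trials of the form $(o_1,a^\circ,o_2,a,o_3)$. Let $\Theta_0$ contain the models in $\Theta$ whose triple probabilities are all within $\sqrt{\log(8AO^3/\delta)/(2m_0)}$ of the observed frequencies. By Lemma E.3, with high probability these models are $\mathcal O_\Xi(\omega)$-close to $\theta^*$, up to relabeling.

**Phases.** Phase $k\ge1$ receives a set $\Theta_{k-1}\subseteq\Theta_0$ and the policies
$$\Pi_{k-1}=\{\pi_{\theta,z}:\theta\in\Theta_{k-1},\ z\in\mathcal Z\}.$$
It runs $n_k/L_k$ trials of length $L_k$, called *episodes*, where
$$n_0=N^{12},\qquad(n_1,L_1)=(N^{17},N^6),\qquad (n_k,L_k)=\big(2\lceil N^{11-2^{4-k}}\rceil N^{13},\,N^{13}\big)\quad(k\ge2).$$
This schedule satisfies
$$\frac{\sqrt{L_kn_k}}{n_{k-1}}\le2N^{-1/2},\qquad 1\le\frac{n_k}{n_{k-1}}\le N^5,\qquad N^7\le\frac{n_k}{L_k}\le2N^{11},\qquad n_k\le4T.\tag{2}$$

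We call phase $k$ *well started* if $\theta^*\in\Theta_{k-1}$ and
$$\mathbb E_{\theta^*}^\pi\Big[\sum_{j=t}^{t+L_k-1}\Delta_j(\theta,\theta^*)^2\,\Big|\,h_t\Big]=\mathcal O_\Xi(L_k/n_{k-1})\tag{3}$$
for all $\theta\in\Theta_{k-1}$, all $\pi\in\Pi_{k-1}$ and all reachable $h_t$.

Within a phase, write $L=L_k$ and fix any *reference model* $\bar\theta\in\Theta_{k-1}$. **Unmarked symbols such as $W,\mathbb T_a,M,z(h),p,\mathbb P,\mathbb E$ refer to this known model.** Starred symbols refer to $\theta^*$.

### 5.1 The Residual Model

Define
$$W^+=W^\dagger+(\mathbf 1-W^\dagger\mathbf 1)\mathbf 1^\top/S,$$
so that $WW^+=I$ and $W^+\mathbf 1=\mathbf 1$. Let $g(o)$ be row $o$ of $W^+$, and put $g^a(o)=g(o)\mathbb T_a^{-1}$. Then $\|g(o)\|_2\le3/\alpha$ and $\|g^a(o)\|_2\le3/(\alpha\sigma)$.

For $\theta\in\Theta_0$, set $G_\theta=W_\theta W^+$ and $B^\theta_{o,a}=G_\theta^{-1}M^\theta_{o,a}G_\theta$. The *residual* of $\theta$ is
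$$\psi^\theta(z,o,a)=z(B^\theta_{o,a}-M_{o,a})\mathbb T_a^{-1}\in\mathbb R^S .$$
It does not depend on how the states of $\theta$ are labeled. Functions of $z$ are evaluated at a window $x$ by setting $z=z(x)$.

The true residual can be observed with noise. With $a=\pi(h_t,o)$, define
$$R_t(o,s)=\mathbb 1\{o_t=o\}\,g^a_s(o_{t+1})-g_s(o_t)W(s,o).$$
Since $\mathbb E_*[g(o_t)|h_t]=z_*(h_t)G_*$ and $\mathbb E_*[\mathbb 1\{o_t=o\}g(o_{t+1})|h_t]=z_*(h_t)G_*B^*_{o,a}$, we have
$$\mathbb E_*[R_t(o,s)\mid h_t]=\psi^*_s(z_*(h_t)G_*,o,a).\tag{4}$$

Each coordinate of the residual contains just one product of unknown vectors.

**Proposition 5.1.** *Suppose $\theta^*\in\Theta_0$. After relabeling its states, there are columns $f_s=e_s+\mathcal O_\Xi(\omega)$, scalars $c_s=1+\mathcal O_\Xi(\omega)$ and matrices $U_a$ such that, for every belief $z$,*
$$\psi^*_s(z,o,a)=c_s(zf_s)W^*(s,o)-(zE_oU_a)_s+\mathcal O_\Xi\big(\omega\|\psi^*(z,o,a)\|_1\big),\tag{5}$$
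$$\sum_og_s(o)\psi_s^*(z,o,a^\circ)=z(f_s-e_s)+\mathcal O_\Xi(\omega^2).\tag{6}$$

### 5.2 The Two-Pilot Estimation Procedure

A *design* $\mu$ is a distribution on $\Pi_{k-1}$. Only finitely many policies differ within $L$ steps, and we keep one representative of each.

Let $\mathcal X^\circ$ be the set of one-step histories $(o,a^\circ)$, and let $\phi^\circ$ be their reference law. Define
$$\phi_\pi(x,o,a)=\frac1L\sum_{t<L-1}\mathbb P^\pi\big(x_t=x,\ \pi(h_t,o)=a\big)+\frac{\mathbb 1\{x\in\mathcal X^\circ\}}T .$$
The sum $\phi_\pi(x)=\sum_a\phi_\pi(x,o,a)$ does not depend on $o$ and has total mass at most 2. A subscript $\mu$ means that $\phi_\pi$ is averaged over $\pi\sim\mu$.

The subroutine $\mathrm{Pilot}(\mu)$ estimates the two factors in (5) from separate short trials.

**Observation Pilot.** Let $K=W^\top\operatorname{diag}(\nu)\mathbb T_{a^\circ}$, so that $\sigma_S(K)\ge\alpha\sigma\epsilon$. Let $\bar g(o)$ be column $o$ of $K^\dagger$. Run $m$ trials $(o_1,a^\circ,o_2,a^\circ,o_3)$, and put $Z_s=\bar g_s(o_1)g_s^{a^\circ}(o_3)$. Return
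$$\widehat W(s,o)=W(s,o)+\operatorname{mean}\big[Z_s(\mathbb 1\{o_2=o\}-W(s,o))\big].$$
Define numbers $\lambda_s$ and distributions $\bar p_s$ by
$$S\kappa'^2\lambda_s\bar p_s(o)=\mathbb E\big[Z_s^2(\mathbb 1\{o_2=o\}+W(s,o))\big]+S\kappa'^2/O.\tag{7}$$
Since $\|Z\|_2\le3S/(\alpha^2\sigma^2\gamma)$, we have $\lambda_s\ge1$ and $\sum_s\lambda_s\le2S$.

**Belief Pilot.** A *probe* is a trial that generates a history $h$ of length at most $2H$ by a randomized rule. It then observes $o$, plays $a^\circ$ and observes $o'$. Put
$$X_s=g_s(o)(g_s^{a^\circ}(o')-1),\qquad u_s(z)=1/S+\mathbb E[X_s^2\mid\text{belief }z].$$
Each $u_s$ is affine, and $\sum_su_s\le\kappa^2$. Define
$$\Sigma_{s,\mu}=\sum_x(\phi_\mu(x)+\phi^\circ(x))\frac{z(x)^\top z(x)}{u_s(z(x))},$$
and let $\Sigma_\mu$ be the same sum without the denominator. Lemma B.1 constructs a probe such that, for all $s$,
$$\Sigma'_s:=\mathbb E\big[z(h)^\top z(h)/u_s(z(h))\big]\succeq(\gamma/4)\Sigma_{s,\mu}.\tag{8}$$
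Run this probe $m$ times and return
$$\hat f_s=e_s+(\Sigma'_s)^{-1}\operatorname{mean}\big[z(h)^\top X_s/u_s(z(h))\big].$$

**Algorithm 1: Two-Pilot Estimation.**

1. Choose $\mu_0$ maximizing $\log\det\Sigma_\mu$. Obtain $(f^0,W^0)$ from $\mathrm{Pilot}(\mu_0)$, and put $v_s(z)=z\Sigma_{s,\mu_0}^{-1}z^\top/S$.

2. For $\xi=(x,o,a)$ and $z=z(x)$, define the weights
$$w_s(\xi)=\sum_{o'}\Big[(zM_{o,a}W)(o')\,g_s^a(o')^2+W(s,o)(zW)(o')\,g_s(o')^2\Big]+(u_s(z)+v_s(z))\bar p_s(o),$$
and the inner products
$$\langle F,F'\rangle_{s,\pi}=\sum_\xi\phi_\pi(\xi)F(\xi)F'(\xi)/w_s(\xi).$$

3. Let $\mathcal F_s$ be the span, over all $o',j,a'$, of the $O+S+SA$ functions
$$(zf_s^0)\mathbb 1\{o=o'\},\qquad z_jW^0(s,o),\qquad z_jW(j,o)\mathbb 1\{a=a'\}.$$
Let $\Gamma_{s,\mu}$ be the Gram matrix of a basis of $\mathcal F_s$. Choose $\mu$ maximizing
$$\sum_s\lambda_s(\log\det\Gamma_{s,\mu}+\log\det\Sigma_{s,\mu}).$$
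For $\langle\cdot,\cdot\rangle_{s,\mu}$, let $P_s$ be the projection onto $\mathcal F_s$, and let $F_{s,\xi}\in\mathcal F_s$ represent evaluation at $\xi$.

4. Obtain fresh estimates $(f^1,W^1)$ from $\mathrm{Pilot}(\mu)$. Set
$$\widehat Q_s(\xi)=z(f_s^1-f_s^0)\,(W^1-W^0)(s,o).$$

5. Run $n_k/L$ episodes with independent policies $\pi\sim\mu$. For $F\in\mathcal F_s$, each episode gives
$$Y_s(F)=\frac1L\sum_{t<L-1}\sum_o\frac F{w_s}\big(x_t,o,\pi(h_t,o)\big)\,R_t(o,s).$$
Split the episodes into $\ell$ nearly equal groups. Let $\widehat Y_s(F)$ be the median of the group means.

6. Return $\hat\psi_s(\xi)=\widehat Y_s(F_{s,\xi})+(\widehat Q_s-P_s\widehat Q_s)(\xi)$.

The first pilot determines the regression spaces. The second is drawn after the design is fixed, so its errors cannot be systematically aligned with the regression weights.

Write $\|\psi\|_\pi^2=\sum_s\|\psi_s\|^2_{s,\pi}$.

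**Theorem 5.2.** *There is an absolute constant $C_0$ such that, if phase $k$ is well started, then with conditional probability at least $1-\delta/(4T)$,*
$$\max_{\pi\in\Pi_{k-1}}\|\hat\psi-\psi^*\|_\pi\le\eta_k:=C_0\,\ell\kappa'\sqrt{\frac d{\gamma n_k}} .$$

## 6 Residual Elimination

**Algorithm 2: Residual Elimination.** Compute $\Theta_0$. For $k=1,2,\dots$, run Algorithm 1 and set
$$\Theta_k=\Big\{\theta\in\Theta_{k-1}:\max_{\pi\in\Pi_{k-1}}\|\psi^\theta-\hat\psi\|_\pi\le\eta_k\Big\}.$$
Stop at time $T$. If an operation is undefined, play $a^\circ$ for the remaining time.

### 6.1 Regret Analysis

**Theorem 6.1.** *There are absolute constants $C,c$ such that, under Assumptions 4.1–4.3, for every $T\ge3$ and $\delta\in(0,1/2)$, Algorithm 2 satisfies with probability at least $1-\delta$*
$$\mathcal R_T\le\frac{C\log^4(T/\delta)}{\alpha^4\sigma^3\gamma^6}\sqrt{(S^2A+SO)\,T}+\Big(\frac{SAO\log(2/\delta)}{\alpha\sigma\gamma q}\Big)^{c}.$$

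Every quantity in this bound is fixed before the interaction. The second term makes explicit, up to its exponent, a requirement of sufficiently large $T$ that [1] also imposes.

## 7 A Matching Lower Bound

**Theorem 7.1.** *There are absolute constants $C,c>0$ with the following property. Let $S\ge C$ be a multiple of 12, $A\ge40$, $O\ge S$ and $T\ge Cd$. For every algorithm, some POMDP satisfying Assumptions 4.1–4.3 with*
$$\alpha=1/8,\qquad\sigma=1/32,\qquad\gamma=1/256,\qquad q\ge c/O$$
*has*
$$\mathbb E\,\mathcal R_T\ge\frac{c}{\log S}\sqrt{(S^2A+SO)\,T}.$$

Take $\delta=1/T$ in Theorem 6.1. Once $T$ exceeds a fixed polynomial in $S,A,O$, the minimax expected regret of this class is $\widetilde\Theta(\sqrt{(S^2A+SO)T})$. No relation among the three sizes is needed beyond $O\ge S$, which Assumption 4.1 forces.

## 8 Conclusions and Future Directions

For the POMDPs of [1] with fixed conditioning, the minimax regret is, up to logarithms, the square root of the number of parameters times the horizon. We have not optimized the powers of $\alpha,\sigma,\gamma$, and the additive polynomial has high degree. Sharpening these terms and attaining the rate with only a planning oracle remain open here.

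## Appendix Organization

- Appendices A–D prove Proposition 5.1 and Theorems 5.2, 6.1 and 7.1, in that order.
- Appendix E contains the auxiliary results. Its proofs do not rely on Appendices A–D.

## A Proof of Proposition 5.1

Relabel the true states as in Lemma E.3, and write $G=G_*$. Set
$$U_a=\mathbb T_a(\mathbb T_a^*G)^{-1}=I+\mathcal O_\Xi(\omega).$$
By the definition of the residual,
$$\psi^*(z,o,a)U_a=zG^{-1}E_o^*-zE_oU_a .$$
This gives (5) with $c_s=U_{a^\circ}(s,s)/G(s,s)$ and $f_s=G^{-1}e_s/c_s$.

For (6), use $\sum_oW^*(s,o)g_s(o)=G(s,s)$ and $\sum_oW(j,o)g_s(o)=\mathbb 1\{j=s\}$. The main terms of (5) then sum to $U_{a^\circ}(s,s)\,z(f_s-e_s)$. Since $\psi^*$, $f_s-e_s$ and $U_{a^\circ}-I$ are all $\mathcal O_\Xi(\omega)$, (6) follows. ∎

## B Proof of Theorem 5.2

The beliefs $z(x)$ for $x\in\mathcal X^\circ$ are the normalized rows of $K$. Hence
$$\sum_x\phi^\circ(x)z(x)^\top z(x)\succeq K^\top K\succeq(\alpha\sigma\epsilon)^2I.\tag{9}$$
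It follows that $\Sigma_{s,\mu}^{-1}$, $w_s$ and $1/w_s$ are $\mathcal O_\Xi(1)$.

For fixed $(o,a)$, functions in $\mathcal F_s$ are linear in $z$. By (9) and the $1/T$ term in $\phi_\mu$,
$$\max_\xi F(\xi)^2=\mathcal O_\Xi(T)\,\|F\|_{s,\mu}^2\qquad(F\in\mathcal F_s).\tag{10}$$
In particular, the Gram matrices are positive definite.

### B.1 The Pilots

**Lemma B.1.** *For every design $\mu$, some probe satisfies (8).*

*Proof.* Realize each reference transition by tossing a coin with success probability $\gamma$. On success, the next state is drawn uniformly. Call this a regeneration.

Draw $\pi\sim\mu$ and $t$ uniformly from $\{0,\dots,L-1\}$. If $t\le2H$, the probe runs $\pi$ for $t$ steps. Otherwise, simulate $\pi$ in the reference model until the first regeneration time $\tau\in[t-2H,t-H)$. The probe runs, for $t-\tau$ steps, the continuation of $\pi$ after the simulated history $h_\tau$. If there is no such $\tau$, it uses the empty history.

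Fix a unit column $b$ and put $\Phi(z)=(zb)^2/u_s(z)$. This function is nonnegative and convex, and its bound and Lipschitz constant are $\mathcal O_\Xi(1)$.

Suppose $t>2H$. Given $(\tau,h_t)$, the law of $s_t$ is the filter $z'$ started from the uniform distribution at time $\tau$. The time $\tau$ fails to exist with probability $(1-\gamma)^H$. Jensen's inequality and Lemma E.1(ii) therefore give
$$\mathbb E\Phi(z(h_t))\le\mathbb E\Phi(z')+\mathcal O_\Xi(1/T)\le\mathbb E\Phi(z(h_{\tau:t}))+\mathcal O_\Xi(1/T),$$
where $h_{\tau:t}$ is the part of the history from time $\tau$ on. Since $\nu\ge\gamma/S$ entrywise, the law of the probe's history dominates $\gamma$ times the law of $h_{\tau:t}$. For $t\le2H$, the probe reproduces the law of $h_t$ exactly.

Replace $z(h_t)$ by $z(x_t)$ using Lemma E.1(ii), and average. This yields
$$\mathbb E_{\rm probe}\Phi(z(h))\ge\gamma\sum_x\phi_\mu(x)\Phi(z(x))-\mathcal O_\Xi(1/T).$$
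Finally, mix this probe equally with the one-step probe of law $\phi^\circ$. By (9), the latter absorbs the error term. ∎

**Lemma B.2.** *Fix $s$ and vectors $b\in\mathbb R^S$, $c\in\mathbb R^O$ independent of the respective pilot's trials. Each of the following holds with probability at least $1-2e^{-\ell}$:*
$$\big(b(\hat f_s-f_s)\big)^2\lesssim\frac{\ell}{\gamma m}\,b\Sigma_{s,\mu}^{-1}b^\top,\tag{11}$$
$$\Big(\sum_oc(o)(\widehat W-W^*)(s,o)\Big)^2\lesssim\frac{\ell S\kappa'^2\lambda_s}m\sum_o\bar p_s(o)c(o)^2.\tag{12}$$

*Proof.* By Lemma E.3, the true and reference laws of a short trial differ by $\mathcal O_\Xi(\omega)$ in total variation.

For the belief pilot, $X_s=\sum_og_s(o)R(o,s)$ with action $a^\circ$. By (4) and (6),
$$\mathbb E_*[X_s|h]=z(h)(f_s-e_s)+\mathcal O_\Xi(\omega^2).$$
Thus $\mathbb E_*\hat f_s=f_s+\mathcal O_\Xi(\omega^2)$. By the definition of $u_s$, one summand in direction $b$ has true second moment at most $2b(\Sigma'_s)^{-1}b^\top$.

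For the observation pilot,
$$\mathbb E_*[Z_s\mathbb 1\{o_2=o\}]=\big[(K^\dagger K^*)\,E_o^*\,(\mathbb T^*_{a^\circ}G_*\mathbb T_{a^\circ}^{-1})\big]_{ss}.$$
Both outer factors equal $I+\mathcal O_\Xi(\omega)$, and $E_o^*$ is diagonal. The expression is therefore $c'_sW^*(s,o)+\mathcal O_\Xi(\omega^2)$, where $c'_s=1+\mathcal O_\Xi(\omega)$ does not depend on $o$. Hence $\mathbb E_*\widehat W=W^*+\mathcal O_\Xi(\omega^2)$. By (7), one summand in direction $c$ has true second moment at most $4S\kappa'^2\lambda_s\sum_o\bar p_s(o)c(o)^2$.

Apply Bernstein's inequality and (8). For unit directions, the summands and the reciprocals of the variance bounds are $\mathcal O_\Xi(1)$. Since $N^{12}\lesssim m=\mathcal O_\Xi(N^{12})$, the variance terms absorb the biases and the range terms. ∎

### B.2 The Regression Error

Condition on the first pilot. Put
$$\Lambda_s(\pi)=\operatorname{tr}(\Gamma_{s,\mu}^{-1}\Gamma_{s,\pi}),\qquad\Lambda'_s(\pi)=\operatorname{tr}(\Sigma_{s,\mu}^{-1}\Sigma_{s,\pi}).$$
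Differentiating the design objective from $\mu$ toward $\pi$ gives
$$\sum_s\lambda_s(\Lambda_s(\pi)+\Lambda'_s(\pi))\le\sum_s\lambda_s(\dim\mathcal F_s+S)\le6d.\tag{13}$$

Call the nonzero $F_{s,\xi}$, normalized in $\|\cdot\|_{s,\mu}$, the *test functions*. There are at most $SAO|\mathcal X|$ of them. Since
$$\Lambda_s(\pi)=\sum_\xi\phi_\pi(\xi)\|F_{s,\xi}\|_{s,\mu}^2/w_s(\xi),$$
an error of at most $b_s$ on each test function produces a squared $\|\cdot\|_{s,\pi}$-error of at most $b_s^2\Lambda_s(\pi)$.

**Step 1: Decomposition.** Define
$$Q_s=z(f_s-f_s^0)\,(W^*-W^0)(s,o).$$
By Lemma B.2, $Q_s=\mathcal O_\Xi(\omega^2)$ on all windows. Expanding the product in (5) around $(f^0,W^0)$ gives
$$\psi_s^*=F_s+Q_s+\mathrm{rem}_s,\qquad F_s\in\mathcal F_s,\qquad\mathrm{rem}_s=\mathcal O_\Xi(\omega\|\psi^*\|_1+\omega^3).$$
Consequently,
$$\hat\psi_s-\psi^*_s=\big[\widehat Y_s(F_{s,\cdot})-P_s\psi_s^*\big]-(I-P_s)(Q_s-\widehat Q_s)-(I-P_s)\mathrm{rem}_s.\tag{14}$$
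By (22) and (13), the last term has norm $\mathcal O_\Xi(\omega n_{k-1}^{-1/2}+\omega^3)$. By (2), its total norm is at most $n_k^{-1/2}$.

**Step 2: Sampling Noise.** Fix a test function $F$. Let $\bar Y$ be $Y_s(F)$ with each $R_t$ replaced by its true conditional mean (4). Then $\mathbb E_*Y_s(F)=\mathbb E_*\bar Y$.

That conditional mean differs from $\psi^*_s(z(x_t),o,a)$ by $\mathcal O_\Xi(\omega\chi_t^{\theta^*})$, with $\chi$ as in Lemma E.5. Cauchy–Schwarz and (22) give
$$\mathbb E|\bar Y|=\mathcal O_\Xi(n_{k-1}^{-1/2}),\qquad\mathbb E\bar Y=\langle F,\psi_s^*\rangle_{s,\mu}+\mathcal O_\Xi(\omega n_{k-1}^{-1/2}).$$
The $1/T$ term of $\phi_\mu$ contributes $\mathcal O_\Xi(\omega/\sqrt T)$, which is included here. Equations (21), (10) and (2) now imply
$$|\mathbb E_*Y_s(F)-\langle F,\psi_s^*\rangle_{s,\mu}|\le n_k^{-1/2}.$$

Under the reference law, $R_t$ has conditional mean zero. The even and the odd terms of $Y_s(F)$ therefore each form a martingale difference sequence. For any coefficients $c(o)$,
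$$\mathbb E\Big[\Big(\sum_oc(o)R_t(o,s)\Big)^2\Big|h_t\Big]\le2\sum_oc(o)^2\,\widetilde w_s(o),$$
where $\widetilde w_s$ is the sum over $o'$ in the definition of $w_s$, evaluated at $z(h_t)$.

By Lemma E.1(ii), $\mathbb E\|z(h_t)-z(x_t)\|_1=\mathcal O_\Xi(T^{-2})$. By (10), replacing $z(h_t)$ with $z(x_t)$ thus costs $\mathcal O_\Xi(1/T)$ per term. Hence $\mathbb EY_s(F)^2\lesssim1/L$, and (21) gives the same bound under the true law.

By Chebyshev's inequality, each group mean is within $C\sqrt{\ell/n_k}$ of its expectation with probability at least $3/4$. Hoeffding's inequality for the median then gives
$$|\widehat Y_s(F)-\langle F,\psi_s^*\rangle_{s,\mu}|\lesssim\sqrt{\ell/n_k}$$
except with probability $e^{-\ell/8}$. By (13), the first term of (14) has total squared norm $\lesssim d\ell/n_k$.

**Step 3: The Product Term.** We have $Q_s-\widehat Q_s=I_s+I'_s$, where
$$I_s=z(f_s-f_s^1)(W^1-W^0)(s,o),\qquad I'_s=z(f_s-f_s^0)(W^*-W^1)(s,o).$$
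Put $|c|_s^2=\sum_oc(o)^2/\bar p_s(o)$ and
$$\iota=\frac{\ell^2\kappa'^2SO}{\gamma m^2}\le\frac{\ell^2\kappa'^2}{\gamma T}.$$
Applying (12) to each coordinate shows that, for $i=0,1$,
$$|(W^i-W^*)(s,\cdot)|_s^2\lesssim\ell SO\kappa'^2\lambda_s/m.\tag{15}$$

*The term $I_s$.* Since $w_s\ge u_s\bar p_s$, every column $f$ and vector $c$ satisfy
$$\|(zf)c(o)\|^2_{s,\pi}\le(f^\top\Sigma_{s,\pi}f)\,|c|_s^2.\tag{16}$$
Apply (11) at every window and use (15). This gives $\|I_s\|_{s,\pi}^2\lesssim\iota\lambda_s\Lambda'_s(\pi)$.

Next, condition on $W^1$ and fix a test function $F$. Then $\langle F,I_s\rangle_{s,\mu}=b(f_s-f_s^1)$ for a vector $b$ independent of $f^1$. By Cauchy–Schwarz and (16),
$$b\Sigma_{s,\mu}^{-1}b^\top\le|(W^1-W^0)(s,\cdot)|_s^2 .$$
Thus (11) and (15) give $\langle F,I_s\rangle_{s,\mu}^2\lesssim\iota\lambda_s$.

*The term $I'_s$.* For the first pilot, (11) gives $(z(f_s-f_s^0))^2\lesssim\ell Sv_s(z)/(\gamma m)$ at every window. Since $w_s\ge v_s\bar p_s$,
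$$\|z(f_s-f_s^0)\,c(o)\|_{s,\pi}^2\lesssim\frac{\ell S}{\gamma m}|c|_s^2.\tag{17}$$
With (15), this gives $\|I'_s\|^2_{s,\pi}\lesssim\iota\lambda_sS$.

For a test function $F$, write $\langle F,I'_s\rangle_{s,\mu}=\sum_oc(o)(W^*-W^1)(s,o)$. The coefficients $c$ are independent of $W^1$. By (17) and duality, $\sum_o\bar p_s(o)c(o)^2\lesssim\ell S/(\gamma m)$. Now (12) and $S\le O$ give $\langle F,I'_s\rangle^2_{s,\mu}\lesssim\iota\lambda_s$.

Combining the four estimates with (13),
$$\sum_s\|(I-P_s)(Q_s-\widehat Q_s)\|_{s,\pi}^2\lesssim\iota\sum_s\lambda_s\big(\Lambda_s(\pi)+\Lambda'_s(\pi)+S\big)\lesssim\iota d .$$

We used at most $7SAO|\mathcal X|$ events, each failing with probability at most $2e^{-\ell/8}$. None depends on the policy $\pi$ under which the error is evaluated. A union bound and $n_k\le4T$ finish the proof. ∎

## C Proof of Theorem 6.1

If $T$ is not large, it is at most the additive term of the theorem, and $\mathcal R_T\le T$ suffices. Assume that $T$ is large. The horizon ends by phase $k_*=4+\lceil\log_2\log_2N\rceil$. For the analysis, let all these phases run to completion.

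### C.1 From Residuals to Predictions

**Lemma C.1.** *Suppose phase $k$ is well started and the event of Theorem 5.2 holds. Then phase $k+1$ is well started, and for all $\theta\in\Theta_k$ and $\pi\in\Pi_k$,*
$$\frac1{L_k}\mathbb E_*^\pi\sum_{t<L_k}\Delta_t(\theta,\theta^*)\lesssim\frac{\kappa\sqrt{\log(1/\epsilon)}}\gamma\,\eta_k.\tag{18}$$

*Proof.* The true model survives, and $\bar\psi=\psi^\theta-\psi^*$ satisfies $\|\bar\psi\|_\pi\le2\eta_k$.

*Total weight.* The matrix Cauchy–Schwarz inequality gives
$$\Sigma_{s,\mu_0}^{-1}\preceq\Sigma_{\mu_0}^{-1}\Big[\sum_x(\phi_{\mu_0}+\phi^\circ)(x)\,u_s\,z^\top z\Big]\Sigma_{\mu_0}^{-1}.$$
Summing over $s$ yields $\sum_s\Sigma_{s,\mu_0}^{-1}\preceq\kappa^2\Sigma_{\mu_0}^{-1}$. Optimality of $\mu_0$ gives $\operatorname{tr}(\Sigma_{\mu_0}^{-1}\Sigma_\pi)\le S$. Hence $\sum_{x,s}\phi_\pi(x)v_s\le\kappa^2$. Together with the bounds on $g$, $g^a$ and $u_s$, this shows
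$$\sum_{\xi,s}\phi_\pi(\xi)w_s(\xi)\lesssim\kappa^2 .$$

Put $b_t=\sum_o\|\bar\psi(z(x_t),o,\pi(h_t,o))\|_1$ for $t<L-1$, and $b_{L-1}=0$. Cauchy–Schwarz and $w_s=\mathcal O_\Xi(1)$ give
$$\frac1L\sum_t\mathbb Eb_t\lesssim\kappa\eta_k,\qquad\frac1L\sum_t\mathbb Eb_t^2=\mathcal O_\Xi(1/n_k).$$

*Propagation.* Apply Lemma E.4 to $\theta$ and to $\theta^*$, subtract, and unroll the recursion. With
$$y_j=\bar\psi(z(x_j),o_j,a_j)\mathbb T_{a_j}/p(o_j|h_j),$$
we obtain
$$\Delta_t(\theta,\theta^*)\le b_t+\sum_{j<t}\|y_jC_{j+1}J_{j+1}\cdots J_{t-1}\|_1+\mathrm{rem}_t.\tag{19}$$

The remainder has three sources: the initial error $\mathcal O_\Xi(\omega)$, errors $\mathcal O_\Xi(\omega(\chi_j^\theta+\chi_j^{\theta^*}))$ at each step, and an error $\mathcal O_\Xi(\omega)$ at the last step. By Lemma E.1(i) and (iii), their effects decay geometrically. By (22) and (2),
$$\frac1L\sum_t\mathbb E\,\mathrm{rem}_t^2=\mathcal O_\Xi(\omega^2/L+\omega^2/n_{k-1})\le1/n_k .$$

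Condition on $h_{j+1}$. The likelihood ratio in Lemma E.1(iii) changes the starting belief to a single state. Part (ii) then bounds the expected $j$-th summand of (19) by
$$\|y_j\|_1\sqrt{2(1-\gamma)^{t-j-1}\log(1/\epsilon)}.$$
Moreover, $\mathbb E[\|y_j\|_1|h_j]\le b_j$. Summing the geometric series and applying (21) proves (18).

Using the pathwise bound of Lemma E.1 in (19) instead gives
$$\mathbb E_*^\pi\sum_{t<L_k}\Delta_t(\theta,\theta^*)^2=\mathcal O_\Xi(L_k/n_k).\tag{20}$$
The constant here does not depend on the constant in (3), so constants do not accumulate over phases.

*Conditional bound.* After any history $h$, a policy in $\Pi_k$ continues as another policy $\pi'\in\Pi_k$. Since $z_*(h)\le\nu_{\theta^*}/\epsilon$ entrywise, the law of the continuation $h'$ is at most $\epsilon^{-1}\mathbb P_*^{\pi'}$.

By Lemmas E.1(i) and E.3, the disagreement at the concatenation $hh'$ exceeds that at $h'$ by at most
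$$\min\{\mathcal O_\Xi(\omega),\,4(1-\epsilon)^{|h'|}\}.$$
The squares of these excesses sum to $\mathcal O_\Xi(\omega^2)=\mathcal O_\Xi(L_k/n_k)$. Thus (20) also holds conditionally, for every block of $L_k$ steps. Since $L_k$ divides $L_{k+1}$, summing over blocks proves (3) for phase $k+1$. ∎

By Lemma E.3, phase 1 is well started with probability at least $1-\delta/4$. By induction, every phase is well started outside an event of probability $\delta/2$.

### C.2 Regret Decomposition

Let $D=48\gamma^{-2}\log(1/\epsilon)$ be the span bound of Lemma E.2. Define
$$\zeta_k=\sup_{\theta\in\Theta_{k-1},\,\pi\in\Pi_{k-1}}\frac1{L_k}\mathbb E_*^\pi\sum_{t<L_k}\Delta_t(\theta,\theta^*).$$
For a filter $\hat z_t$ of $\theta$, put
$$\beta_t=r(o_t)+V_\theta(\hat z_{t+1})-\rho_\theta-V_\theta(\hat z_t).$$

**Candidate gains.** Take $\hat z_t=z_\theta(h_t)$ and run $\pi_{\theta^*,\nu_{\theta^*}}\in\Pi_{k-1}$. By (1), $\mathbb E_*[\beta_t|h_t]\le(D+1)\Delta_t(\theta,\theta^*)$. The expected reward of this policy is at least $L_k\rho_{\theta^*}-D$. Therefore
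$$\rho_{\theta^*}-\rho_\theta\le(D+1)\zeta_k+2D/L_k\qquad(\theta\in\Theta_{k-1}).$$

**Played episodes.** When $\pi_{\theta,z}$ is played, let $\hat z_t$ be its internal filter. By (1) and Lemma E.1(i),
$$|\mathbb E_*[\beta_t|h_t]|\le(D+1)\big(\Delta_t(\theta,\theta^*)+2(1-\epsilon)^t\big).$$
The regret of the first $j$ steps of the episode is at most $j(\rho_{\theta^*}-\rho_\theta)-\sum_{t<j}\beta_t+D$.

By Azuma's inequality, the centered $\beta_t$ contribute $\lesssim D\sqrt{T\log(4/\delta)}$ in total, except with probability $\delta/4$.

Within a phase, the episode sums $\sum_t\Delta_t$ are conditionally independent and bounded by $\mathcal O_\Xi(L_k\omega)=\mathcal O_\Xi(N^7)$. Chernoff's bound shows that their total is at most $2n_k\zeta_k+\mathcal O_\Xi(N^7)$ in every phase, except with total probability $\delta/8$.

Adding localization, pilots and the steps between trials gives
$$\mathcal R_T\lesssim D\sum_{k\le k_*}n_k\zeta_k+D\sqrt{T\log(4/\delta)}+k_*mH+N^{12}+\mathcal O_\Xi(N^{11}).$$

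For $k=1,2$, (3) gives $n_k\zeta_k=\mathcal O_\Xi(n_k/\sqrt{n_{k-1}})=\mathcal O_\Xi(N^{11.5})$, which is negligible. For $k\ge3$, we have $L_k=L_{k-1}$ and $n_k/\sqrt{n_{k-1}}\le3N^{12}\lesssim\sqrt T$. Hence (18) gives
$$Dn_k\zeta_k\lesssim D\,\kappa\kappa'\ell\,\gamma^{-3/2}\sqrt{dT\log(1/\epsilon)}\lesssim\frac{\log^{7/2}(T/\delta)}{\alpha^4\sigma^3\gamma^{11/2}}\sqrt{dT}.$$
Finally, $k_*\lesssim\sqrt{\log T}$. The failure probabilities, including the coupling of trials, sum to at most $\delta$. ∎

## D Proof of Theorem 7.1

We use two families, each started from the uniform state distribution. A state contains a label $y\in\{-1,0,1\}$ and a visible bit $b\in\{\pm1\}$. The reward is $(1+b)/2$, and each action contains a guess $u\in\{\pm1\}$.

At each step, a visible *switch* occurs with probability $1/8$. The next bit has mean $uy/2$ after a switch and mean $b/2$ otherwise. Thus
$$\mathbb Eb_{t+1}=\tfrac7{16}\mathbb Eb_t+\tfrac1{16}\mathbb E[u_ty_t].$$
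Writing $\bar y_t=\mathbb E[y_t|h_t,o_t]$ in the given model, the expected total reward is
$$\frac T2+\frac1{18}\sum_{t<T}\mathbb E[u_t\bar y_t]+\mathcal O(1).\tag{D.1}$$
By Lemma E.2, $T\rho_{\theta^*}$ is at least the expected reward of any policy minus $\mathcal O(\log S)$.

Surplus actions duplicate existing ones. To use surplus observations, replace one fixed symbol, with probability $1/2$, by a uniformly chosen new copy. This changes no information, at most halves $\sigma_S(W)$, and keeps $q\gtrsim1/O$.

### D.1 The Term $S\sqrt{AT}/\log S$

**Construction.** Let $k=S/6$ and $A'=\lfloor A/2\rfloor$. States are $(j,y,b)$ with $j\in[k]$, and actions are $(a,u)$ with $a\in[A']$.

- Without a switch, $j$ is kept. The label $y$ is kept with probability $1/2$ and is otherwise redrawn uniformly.
- With a switch, $j'\ne j$ is uniform, and $y'$ has probability $(1+\vartheta(j,a,j')y')/3$. Here $|\vartheta|\le\beta\le1/2$.

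Given the switch indicator, the next bit is drawn independently. The observation shows $(j,b)$. It shows a nonzero $y$ with probability $1/2$, and otherwise shows a blank.

The observation matrix has $3\times3$ blocks with smallest singular value at least $1/4$. Transition entries are at least $1/(32S)$. The no-switch kernel has smallest singular value $1/4$. The switch kernel has column sums at most $9/4$, hence norm at most $3/2$. Therefore $\sigma_S(\mathbb T_{(a,u)})\ge7/32-3/16=1/32$.

**Reduction.** Define
$$\operatorname{val}(j,a)=\frac1{k-1}\sum_{j'\ne j}|\vartheta(j,a,j')|.$$
The joint law of the $j$-path and the pattern of blanks depends neither on $\vartheta$ nor on the policy. If $y$ has been shown since the last switch, or no switch has occurred, $|\bar y_t|$ depends only on that pattern.

Suppose instead that the last switch was $(j,a)\to j'$ and was followed by $i$ steps without a switch. The expectation of $y_t$ on the event that all $i+1$ observations were blank is $\vartheta(j,a,j')4^{-i}/3$. Summing over $i$,
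$$\sum_{t<T}\mathbb E|\bar y_t|=C_T+\frac4{75}\sum_{t<T}\mathbb E\operatorname{val}(j_t,a_t)+\mathcal O(1),\tag{D.2}$$
where $C_T$ does not depend on the policy.

**Prior.** We use [17, Lemma 1] and Bernstein's estimate for polynomial approximation of $|x|$, recalled there. For every even $g\ge2$, there are laws $\nu_0,\nu_1$ on $[-1,1]$ with equal moments through order $g$ and
$$\int|x|\,d\nu_1-\int|x|\,d\nu_0\ge c_1/g,$$
where $c_1>0$ is absolute. Take the least even $g\ge\log_2(20k)$, and set
$$n=\lceil4T/(kA')\rceil,\qquad\beta^2=(k-1)/(4n).$$

For $i=0,1$, draw $k-1$ independent values from $\nu_i$. Condition on their mean absolute value being within $c_1/(4g)$ of its expectation, and multiply them by $\beta$. Call the resulting law $\mathcal P_i$. For large $k$, the conditioning event has probability at least $0.99$.

For each $j$, choose $a_j^*$ uniformly. Draw $\vartheta(j,a_j^*,\cdot)$ from $\mathcal P_1$ and all other rows from $\mathcal P_0$, independently. Every $a\ne a_j^*$ then loses at least $c_1\beta/(2g)$ in value.

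**Indistinguishability.** Let each play of $(j,a)$ consume one sample $(j',y')$, which is used if a switch occurs. Consider the first $n$ samples of one row, before conditioning the priors.

If $n_{j'}$ of them have index $j'$, their labels have density $\prod(1+\vartheta y')$ with respect to the uniform law. Expand the product and use orthogonality and moment matching. The squared total variation between the two mixtures is at most
$$\sum_{i>g}\binom{n_{j'}}i\beta^{2i}.$$
Since $\mathbb E\binom{n_{j'}}i\le(n/(k-1))^i$, this has expectation at most $4^{-g}$. Summing over $j'$ and restoring the conditioning, the total variation is at most $k2^{-g}+0.02\le0.1$.

Fix $j$, and first draw all its rows from $\mathcal P_0$. Its expected number of visits is $T/k$. By Markov's inequality, a uniformly chosen $a$ is played there more than $n$ times with probability at most $1/4$. This event uses only the first $n$ samples of that row. Under the actual prior, $a_j^*$ is therefore played more than $n$ times with probability at most $0.35$.

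Correlations in the $j$-chain decay at least as fast as $(7/8)^t$. By Chebyshev's inequality, $j$ is visited at least $T/(2k)$ times with probability at least $0.9$. Also $n\le T/(4k)$. Summing over $j$, the expected number of plays with $a_t\ne a^*_{j_t}$ is at least $T/8$.

Compare with the policy that plays $a^*_{j_t}$ and guesses $\operatorname{sign}\bar y_t$. By (D.1) and (D.2), the prior-averaged regret is $\gtrsim T\beta/g\gtrsim S\sqrt{AT}/\log S$.

### D.2 The Term $\sqrt{SOT}$

If $O\le SA$, the first family suffices. Assume $O>SA$, and put $k=S/12$ and $n=\lfloor(O-S)/8\rfloor\gtrsim O$.

**Construction.** A state consists of a core $(j,y)\in[k]\times\{-1,0,1\}$, the bit $b$, and a visible binary flag that flips exactly at switches.

The core evolves independently of the actions and switches. It stays put with probability $7/8$, redraws only $y$ uniformly with probability $3/32$, and is redrawn uniformly with probability $1/32$.

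With probability $1/2$, the observation shows the core. Otherwise, it shows a uniform $i\in[n]$ and a sign $\xi$ of mean $\beta y\vartheta(j,i)$, where $\vartheta(j,i)\in\{\pm1\}$.

We have $\sigma_S(W)\ge1/2$, and transition entries are at least $1/(256S)$. The core kernel has smallest singular value at least $7/8$. For each core and guess, the kernel of the flag and bit has smallest singular value at least $7/16-\sqrt5/16\ge1/5$. The full transition matrix is a block-diagonal matrix of these kernels times the core kernel tensored with $I_4$. Hence its smallest singular value exceeds $1/32$.

**Cost of a wrong guess.** The posterior $\bar y_t$ is a function of the core observations, the switch times and the products $u_\tau b_{\tau+1}$ at switches. Their joint law does not depend on the policy. By (D.1), the regret is at least
$$\frac1{18}\sum_t\mathbb E\big[|\bar y_t|-u_t\bar y_t\big]-\mathcal O(\log S).$$

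Let $\mathcal E_{t,j,i}$ be the event that the core is shown as $(j,0)$ at time $t-1$ and index $i$ is shown at time $t$. It has probability $1/(12kn)$. On this event, Bayes' rule gives
$$\bar y_t=\xi\beta\Big[\frac{\vartheta(j,i)}{16}+\frac1{48k}\sum_{j'}\vartheta(j',i)\Big].$$
A guess with $u_t\xi\ne\vartheta(j,i)$ therefore has $|\bar y_t|-u_t\bar y_t\ge\beta/12$.

**Testing.** Choose the signs $\vartheta$ uniformly. Condition on $\mathcal E_{t,j,i}$, and compare two models that differ only in $\vartheta(j,i)$. Even if the core path is revealed, only emissions with indices $(j,i)$ distinguish them. The expected number of such emissions is at most $1+(T/k+32)/n$, and each contributes $\mathcal O(\beta^2)$ to the relative entropy.

Take $\beta=c_2\sqrt{kn/T}$ with a small absolute $c_2$. By Pinsker's inequality, the prior-averaged conditional probability of a wrong guess is at least $1/4$. Summing over $t,j,i$ gives regret $\gtrsim\beta T\gtrsim\sqrt{SOT}$.

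Taking the harder of the two families proves the theorem. ∎

## E Auxiliary Results

### E.1 Filter Stability and the Bias Function

**Lemma E.1.** *Run the filter of one model along the same history from $z_0\in\mathcal Z$ and from any $z'_0$ under which that history is possible.*

*(i) $\|z_t-z'_t\|_1\le2(1-\epsilon)^t$.*

*(ii) If any policy generates the history from $z'_0$, then $\mathbb E\|z_t-z'_t\|_1^2\le2(1-\gamma)^t\log(1/\epsilon)$.*

*(iii) Put $C_t=I-\mathbf 1z_t$, and let*
$$J_t=M_{o_t,a_t}C_{t+1}/(z_tM_{o_t,a_t}\mathbf 1)$$
*be the derivative of the update. Then $C_tJ_t=J_t$, and row $s$ of $C_jJ_j\cdots J_{t-1}$ equals $\varrho_s(z_t^{(s)}-z_t)$. Here $z^{(s)}$ is the filter started from state $s$ at time $j$. The factor $\varrho_s\le1/\epsilon$ is the likelihood ratio of $o_j,\dots,o_{t-1}$ for that start against $z_j$.*

*Proof.* (i) Given the history, the states form an inhomogeneous Markov chain. Its kernels are proportional to $\mathbb T_a(s,s')b(s')$, where $b$ is the likelihood of the remaining observations. They do not depend on the initial law, and each row dominates $\epsilon b/\sum_{s'}b(s')$. Couple the two chains.

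(ii) This is the argument of [16]. Conditioning on an observation does not increase the expected relative entropy. Every $\mathbb T_a$ is a mixture giving weight $\gamma$ to the uniform kernel, so it contracts relative entropy by $1-\gamma$. The initial relative entropy is at most $\log(1/\epsilon)$. Apply Pinsker's inequality.

(iii) Since $z_tJ_t=0$, we have $C_tJ_t=J_t$. The product thus equals $\mathbf MC_t/(z_j\mathbf M\mathbf 1)$, where $\mathbf M=M_{o_j,a_j}\cdots M_{o_{t-1},a_{t-1}}$. Read off its rows and use $z_j\ge\epsilon$. ∎

**Lemma E.2.** *Under Assumption 4.3, equation (1) has a solution with $0\le V_\theta\le D=48\gamma^{-2}\log(1/\epsilon)$ on $\mathcal Z$.*

*Proof.* Let $V$ be the optimal discounted value for a discount factor $\beta<1$. It is convex. Let $V_+$ be its maximum on the simplex, $V_-$ its minimum on $\mathcal Z$, and $w=V_+-V_-$.

For $z\in\mathcal Z$ and any belief $z'$, we have $z'\ge(1-b)z$ with $b=\min\{1,\|z-z'\|_1/\epsilon\}$. Convexity gives
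$$V(z')-V(z)\le w\|z-z'\|_1/\epsilon.\tag{E.1}$$

Let $\mathbf u$ be uniform. Every updated belief dominates $\gamma\mathbf u$, so $V_+\le1+\gamma V(\mathbf u)+(1-\gamma)V_+$. Thus $V(\mathbf u)\ge V_+-1/\gamma$.

Take $j=\lceil\gamma^{-1}\log(8/\epsilon^3)\rceil$. From a minimizer $z_0\in\mathcal Z$, follow for $j$ steps the policy that is optimal from $\mathbf u$. Let $z_j$ and $z'_j$ be the filters from $z_0$ and $\mathbf u$. Then
$$V_-\ge\mathbb E_{z_0}V(z_j)-j,\qquad\mathbb E_{\mathbf u}V(z'_j)\ge V(\mathbf u)-j.$$
By (E.1) and Lemma E.1(ii), $\mathbb E_{\mathbf u}[V(z'_j)-V(z_j)]\le w/2$. Since $\mathbb P_{z_0}\ge\gamma\mathbb P_{\mathbf u}$,
$$j\ge\gamma\,\mathbb E_{\mathbf u}[V(z_j)-V_-]\ge\gamma(w/2-1/\gamma-j).$$
Hence $w\le6j/\gamma\le D$.

The functions $V-V_-$ are thus uniformly bounded and uniformly Lipschitz on $\mathcal Z$. Let $\beta\uparrow1$ along a subsequence on which they and $(1-\beta)V_-$ converge. The discounted Bellman equation becomes (1). ∎

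### E.2 Localization and Linearization

**Lemma E.3.** *With probability at least $1-\delta/4$, $\theta^*\in\Theta_0$. On this event, take any reference model in $\Theta_0$ and any $\theta\in\Theta_0$. Then $p_\theta(o|h)\ge\epsilon^2q/2$. After relabeling the states of $\theta$, the quantities*
$$G_\theta-I,\qquad W_\theta-W,\qquad\mathbb T_a^\theta-\mathbb T_a,\qquad z_\theta(h)-z(h)$$
*are $\mathcal O_\Xi(\omega)$, uniformly in $h$.*

*Proof.* The first claim is Hoeffding's inequality. The triple probabilities of any two candidates differ by $\mathcal O_\Xi(\omega)$. In particular, $(\nu_\theta W_\theta)(o)\ge\epsilon q/2$, which gives the bound on $p_\theta$.

The pair and triple probability matrices are $KW$ and $KM_{o,a}W$. Write $G=G_\theta$ and $G'=K^\dagger K_\theta$. Multiplying by $K^\dagger$ and $W^+$ gives
$$G'G=I+\mathcal O_\Xi(\omega),\qquad G'M^\theta_{o,a}G=M_{o,a}+\mathcal O_\Xi(\omega).$$
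Thus $G^{-1}=\mathcal O_\Xi(1)$ and $B^\theta_{o,a}=M_{o,a}+\mathcal O_\Xi(\omega)$. Summing over $o$, and then using invertibility of the transitions,
$$G^{-1}\mathbb T_a^\theta G=\mathbb T_a+\mathcal O_\Xi(\omega),\qquad G^{-1}E_o^\theta G=E_o+\mathcal O_\Xi(\omega).$$

By Assumption 4.1, $e_se_s^\top$ is a linear combination of the $E_o^\theta$ with coefficients $\mathcal O_\Xi(1)$. Hence $G^{-1}e_se_s^\top G$ is within $\mathcal O_\Xi(\omega)$ of a diagonal matrix. It is idempotent with trace one, so it equals $e_ie_i^\top+\mathcal O_\Xi(\omega)$ for some $i$. These idempotents sum to $I$, so $s\mapsto i$ is a permutation.

Multiplying by $\mathbf 1$ and using $G\mathbf 1=\mathbf 1$ gives $G^{-1}e_s=e_i+\mathcal O_\Xi(\omega)$. The parameter bounds follow after relabeling. Also $\nu_\theta G=\nu_\theta W_\theta W^+=\nu+\mathcal O_\Xi(\omega)$.

The two filters therefore have initial values and one-step updates that differ by $\mathcal O_\Xi(\omega)$ on $\mathcal Z$. Replace the updates one at a time. By Lemma E.1, the remaining $j$ updates are $2\epsilon^{-1}(1-\epsilon)^j$-Lipschitz on $\mathcal Z$. Summing gives the uniform belief bound. ∎

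**Lemma E.4.** *In the setting of Lemma E.3, write $z_t=z(h_t)$, $\mathsf e_t=z_\theta(h_t)G_\theta-z_t$, $\Delta_t=\Delta_t(\theta,\bar\theta)$ and $B=B^\theta$. Then $\mathsf e_t=\mathcal O_\Xi(\Delta_t)$, and*
$$z_t(B-M)_{o_t,a_t}=\mathcal O_\Xi(\Delta_t+\Delta_{t+1}),$$
$$\mathsf e_{t+1}=\mathsf e_tJ_t+\frac{z_t(B-M)_{o_t,a_t}C_{t+1}}{p(o_t|h_t)}+\mathcal O_\Xi(\omega\Delta_t),$$
$$p_\theta(o|h_t)-p(o|h_t)=\mathsf e_tE_o\mathbf 1+z_t(B-M)_{o,a}\mathbf 1+\mathcal O_\Xi(\omega\Delta_t)\quad\text{for all }o,a.$$

*Proof.* First, $\mathsf e_t=(p_\theta(\cdot|h_t)-p(\cdot|h_t))W^+$. Put $y_t=z_t+\mathsf e_t$. Then $p_\theta(o|h_t)=y_tB_{o,a}\mathbf 1$, which gives the last formula.

Let $p'$ and $p$ be the two probabilities of $o_t$, and drop the subscripts $(o_t,a_t)$. The updates are $p'y_{t+1}=y_tB$ and $pz_{t+1}=z_tM$. Therefore
$$z_t(B-M)=p'y_{t+1}-pz_{t+1}-\mathsf e_tB,$$
which gives the first formula. Multiplying the first update by $C_{t+1}$ gives
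$$p\,\mathsf e_{t+1}=\big[\mathsf e_tM+z_t(B-M)+\mathsf e_t(B-M)\big]C_{t+1}-(p'-p)\mathsf e_{t+1}.$$
The second formula follows because $B-M$ and $\mathsf e_{t+1}$ are $\mathcal O_\Xi(\omega)$. ∎

### E.3 Change of Measure

**Lemma E.5.** *Suppose phase $k$ is well started, and put*
$$\tau=N^{1/4}\sqrt{L/n_{k-1}}\le2N^{-1/4}\sqrt{n_{k-1}/n_k}.$$
*For $\pi\in\Pi_{k-1}$ and any function $Y$ of an episode,*
$$|\mathbb E_*^\pi Y-\mathbb E^\pi Y|\le2\tau\,\mathbb E^\pi|Y|+2e^{-N^{1/8}}\max|Y|.\tag{21}$$
*Moreover, for $\theta\in\Theta_{k-1}$ and $\chi_t^\theta=\Delta_t(\theta,\bar\theta)+\|z(h_t)-z(x_t)\|_1$,*
$$\frac1L\sum_{t<L}\mathbb E^\pi(\chi_t^\theta)^2+\|\psi^\theta\|_\pi^2=\mathcal O_\Xi(1/n_{k-1}).\tag{22}$$

*Proof.* The one-step relative entropy between the true and reference models is $\mathcal O_\Xi(\Delta_t^2)$. By (3) and Pinsker's inequality, their laws for the rest of the episode differ, from every history, by at most some $b=\mathcal O_\Xi(\sqrt{L/n_{k-1}})$ in total variation. By Lemma E.3 and (2), we can choose $b$ to bound the increments of the log-likelihood ratio as well.

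From any history, let $\mathcal E$ be the event that the log-likelihood ratio rises by $8b$ before the episode ends. Stopping at that time gives
$$e^{8b}\mathbb P(\mathcal E)\le\mathbb P_*(\mathcal E)\le\mathbb P(\mathcal E)+b,$$
so $\mathbb P(\mathcal E)\le1/8$. The same argument applies to a fall, with the laws exchanged. Under either law, a move of size $8b$ thus has conditional probability at most $1/2$.

Each such move has size at most $9b$. Exceeding $\tau$ in absolute value requires at least $\lfloor\tau/(9b)\rfloor\ge2N^{1/8}$ successive moves. This has probability at most $e^{-N^{1/8}}$ under either law. Otherwise the likelihood ratio is within $2\tau$ of one, which proves (21).

The bound on $\chi^\theta$ follows from (3), the triangle inequality, (21) and Lemma E.1(ii). By Lemma E.4,
$$\psi^\theta(z(x_t),o_t,a_t)=\mathcal O_\Xi(\chi_t^\theta+\chi_{t+1}^\theta).$$
Both $1/p(o|h_t)$ and $1/w_s$ are $\mathcal O_\Xi(1)$, the latter because $w_s\ge\bar p_s/S$. The $1/T$ term of $\phi_\pi$ contributes $\mathcal O_\Xi(\omega^2/T)$. This proves the bound on $\psi^\theta$. ∎
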